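# Arboricity and the Existence of Joint Estimates for Multiple Gaussian Graphical Models with Clustered Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much data the joint estimator of clustered multiple Gaussian graphical models needs when its edges are regularized by fusion alone. The $\ell_1$ term is removed on the edges of a given graph $G$, and the diagonal of each precision matrix is left free. We first establish a necessary and sufficient condition for classes of three observations: a solution exists with probability one if and only if the number of classes is at least the arboricity of $G$. The threshold is therefore exact for every graph and computable in polynomial time. It also governs the maximum likelihood estimator with common edge values and class-specific diagonals. We then treat arbitrary sample sizes with no $\ell_1$ term at all, and determine exactly when a solution exists with probability one, with probability zero, or with an intermediate probability.

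**Keywords:** Gaussian graphical model, clustered structure, maximum likelihood threshold, arboricity, equilibrium stress

## 1 Introduction

A Gaussian graphical model describes conditional independence through the zeros of a precision matrix [1]. With few observations the likelihood is unbounded, and an $\ell_1$ penalty is commonly added [2]. When the data come from several related classes, a second penalty can pull the precision matrices together. Danaher et al. [3] penalized all pairwise differences, while Yang et al. [4] penalized consecutive ones.

Suppose that class $k\in\{1,\dots,K\}$ consists of $n_k\ge2$ observations from a nondegenerate $p$-variate normal distribution, where $p\ge2$ and all observations are independent. Let $S^k$ be the sample covariance matrix of class $k$, centered at the sample mean. Given a simple graph $G=(V,E)$ on $V=\{1,\dots,p\}$, we study the problem

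$$
\min_{\Theta^1,\dots,\Theta^K\succ0}\ \sum_{k=1}^K\Big(-\log\det\Theta^k+\langle S^k,\Theta^k\rangle\Big)+\mathcal P_G(\Theta),\tag{1}
$$

where

$$
\mathcal P_G(\Theta)=\mu_1\sum_{i\ne j,\ ij\notin E}\ \sum_{k=1}^K|\Theta^k_{ij}|+\mu_2\sum_{i\ne j}\ \sum_{k<l}|\Theta^k_{ij}-\Theta^l_{ij}|.\tag{2}
$$

Here $\mu_1,\mu_2\in(0,\infty]$, and an infinite value is read as a constraint.

For $E=\emptyset$, this is the problem of clustered multiple Gaussian graphical models (cMGGMs), for which Wang et al. [5] derived a screening rule and a semismooth Newton-based algorithm. For the complete graph, it is the same problem with $\mu_1=0$. Other graphs arise when known or previously selected edges are exempted from shrinkage toward zero. For $\mu_1=\mu_2=\infty$, the classes share their edge values on $G$ and differ only in their diagonals. Positive weights on the $K$ loss terms do not affect existence, so this case covers the maximum likelihood estimator of that model.

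The available existence results for penalized problems rely on shrinking the entries themselves. For example, Yang et al. [4, Theorem 2.1] assumed an $\ell_1$ penalty on every off-diagonal entry, and Carter [6] gave growth conditions for separable penalties on one matrix. However, the fusion term in (2) vanishes whenever the off-diagonal entries agree. If the diagonals were fused too, existence would reduce to a question about the pooled sample. With free diagonals, each class brings $p$ new parameters along with its data, and this reduction fails.

For one class, the least sample size giving almost sure existence is the maximum likelihood threshold of $G$. Buhl [7] bounded it by clique number and treewidth. Uhler [8] gave an algebraic upper bound, which Gross and Sullivant [9] expressed through graph rigidity. Blekherman and Sinn [10] showed that this bound can be far from sharp. Furthermore, Bernstein et al. [11] characterized the threshold by semidefinite equilibrium stresses, but this does not provide a formula for general graphs. Models with equal entries, such as ours, are colored graphical models [12]. Their thresholds have been computed for small graphs and special families by Uhler [8] and Homs et al. [13].

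Recall that the arboricity $\operatorname{arb}(G)$ is the least number of forests that cover $E$. Our contributions are threefold.

1. For three observations per class, we prove that (1) has a solution with probability one if and only if $K\ge\operatorname{arb}(G)$ (Theorem 4). Three is the smallest useful size, because classes of two observations never affect almost sure existence (Theorem 5).
2. We determine when the linear system behind this question has a nonzero solution for generic data (Theorem 3). Together with Theorem 4, this shows that the analogue of Uhler's bound is sharp on every graph, in contrast to the case of one class.
3. For $\mu_1=0$ and arbitrary sample sizes, we prove that a solution exists with probability one if and only if $\sum_{k:\,n_k\ge3}(n_k-1)\ge p$. It exists with positive probability if and only if $\sum_k(n_k-1)\ge p$ (Theorem 6).

Section 2 reduces existence to a statement about stresses. Sections 3 and 4 prove that the arboricity condition is sufficient and necessary, respectively. Other sample sizes and examples are discussed in Section 5, and Section 6 concludes.

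**Notation.** We write $\odot$ for the Hadamard product and $\operatorname{Diag}(u)$ for the diagonal matrix with diagonal $u$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_B$ is the indicator vector of $B\subseteq V$. Let $\mathcal S(G)$ be the space of symmetric matrices with zero diagonal and support in $E$, over the field under discussion. Orthogonal complements refer to the bilinear form $y^\top z$. For symmetric $A$, we set
$$[u,A]=\operatorname{Diag}(u)A-A\operatorname{Diag}(u),$$
which is skew-symmetric. The Laplacian $\Lambda(w)$ of edge weights $w$ is the symmetric matrix with $t^\top\Lambda(w)t=\sum_{ij\in E}w_{ij}(t_i-t_j)^2$. Deleting its first row and column gives the reduced Laplacian.

## 2 Preliminaries

In this section, we describe the directions along which (1) is unbounded. Put $r_k=n_k-1$. An orthogonal change of the observations gives $S^k=X^k(X^k)^\top$, where the matrices $X^k\in\mathbb R^{p\times r_k}$ are independent and have everywhere positive densities. We call them the data, and assume that none has a zero row.

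### 2.1 Properties of the objective function in (1)

A matrix $A\in\mathcal S(G)$ is a *stress* if there are diagonal matrices $D^k$ such that

$$
(A+D^k)X^k=0,\qquad k=1,\dots,K.\tag{3}
$$

The matrices $D^k$ are determined by $A$. A stress is *semidefinite* if $A\ne0$ and $A+D^k\succeq0$ for every $k$. The next lemma is the standard recession argument; compare [11, 13].

**Lemma 2.1.** *Problem (1) has a solution if and only if there is no semidefinite stress. The solution is then unique, and the data with this property form an open set.*

*Proof.* For a tuple $\Omega$ of positive semidefinite matrices, let
$$g(\Omega)=\sum_k\langle S^k,\Omega^k\rangle+\mathcal P_G(\Omega)\ge0.$$
The nonzero tuples with $g(\Omega)=0$ are exactly the tuples $(A+D^k)_k$ of semidefinite stresses. If there is one, the objective tends to $-\infty$ along $\Theta^k=I+s\Omega^k$ as $s\to\infty$.

Otherwise, lower semicontinuity and homogeneity give $g(\Omega)\ge c\|\Omega\|$ for some $c>0$. This bound persists, with $c/2$, under small changes of the data. It makes the level sets of the objective compact, and strict convexity gives uniqueness. ∎

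### 2.2 Properties of the stress equations

Suppose that every $n_k$ equals $3$. Let $a^k,b^k$ be the columns of $X^k$, and set
$$x_i^k=(a_i^k,b_i^k)^\top,\qquad \omega^k_{ij}=a_i^kb_j^k-a_j^kb_i^k.$$
A suitable $D^k$ exists exactly when each row of $AX^k$ is parallel to the same row of $X^k$. Hence $A$ is a stress if and only if

$$
\sum_jA_{ij}\,\omega^k_{ij}=0,\qquad i\in V,\quad k=1,\dots,K.\tag{4}
$$

In other words, $(A_{ij}\omega^k_{ij})$ is a circulation on $G$ for each $k$.

The combination of the left sides for class $k$ with coefficients $u_i$ is $(a^k)^\top[u,A]b^k$. It vanishes for $u=\mathbf 1$, so (4) has rank at most $K(p-1)$. We also record that, for every $A\in\mathcal S(G)$ and $B\subseteq V$,

$$
(X^k)^\top[\mathbf 1_B,A]X^l=\sum_{i\in B,\ j\notin B}A_{ij}\big(x_i^k(x_j^l)^\top-x_j^k(x_i^l)^\top\big).\tag{5}
$$

Now regard the entries of the data as indeterminates, generating a field $\mathbb F_0$ over $\mathbb Q$. We call $G$ *independent* if (4) has only the zero solution over $\mathbb F_0$. An independent graph has no nonzero stress for almost all real data. A *circuit* is a minimal dependent graph without isolated vertices. A circuit is connected, and its stresses are the multiples of one stress that is nonzero on every edge.

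We shall compare independence with the following theorem of Nash-Williams [14].

**Proposition 1.** *We have $\operatorname{arb}(G)\le K$ if and only if every subgraph with $v\ge1$ vertices has at most $K(v-1)$ edges.*

## 3 A sufficient condition for the existence of a solution

In this section, we show that every union of $K$ forests is independent.

Whiteley [15] proved this for the system (4) with algebraically independent coefficients. Here the $K|E|$ coefficients depend on only $2Kp$ numbers, so his theorem does not apply. Indeed, for $a^k=\mathbf 1$, the system describes the equilibrium of a bar framework in $\mathbb R^K$, and the statement is false when $K\ge2$. The same count was proposed by Kitson and Power [16] for frameworks in non-Euclidean $\ell_q$ norms, whose equations are different; see also [17].

Our argument varies the data while keeping a stress fixed, an idea used by Gortler et al. [18] for global rigidity. We combine it with the stabilizer algebra of a Hadamard product, which appears in coding theory [19].

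Until Theorem 3, assume that $K\ge2$ and that $G$ is dependent. Let $A_1,\dots,A_s$ be the reduced echelon basis of the stresses over $\mathbb F_0$. With new indeterminates $c_1,\dots,c_s$, put
$$\mathbb F=\mathbb F_0(c_1,\dots,c_s),\qquad A=\sum_jc_jA_j,\qquad \Omega^k=A+D^k,$$
where $D^k$ is given by (3). All linear algebra in this section is over $\mathbb F$, and derivations of $\mathbb F$ act entrywise on matrices. We begin with five technical lemmas.

**Lemma 3.1.** *Suppose that $\dot A\in\mathcal S(G)$, diagonal matrices $\dot D^k$, and $\dot X^k\in\mathbb F^{p\times2}$ satisfy*

$$
(\dot A+\dot D^k)X^k+\Omega^k\dot X^k=0,\qquad k=1,\dots,K.\tag{6}
$$

*Then some derivation $\partial$ of $\mathbb F$ has $\partial A=\dot A$, $\partial D^k=\dot D^k$ and $\partial X^k=\dot X^k$ for all $k$.*

*Proof.* Define $\partial_0$ by $\partial_0X^k=\dot X^k$ and $\partial_0c_j=0$. Apply it to (3) and subtract the result from (6). This shows that $\dot A-\partial_0A$ is a stress, say $\sum_j\dot c_jA_j$. The derivation $\partial=\partial_0+\sum_j\dot c_j\,\partial/\partial c_j$ has the required values on $A$ and $X^k$. Applying it to (3) gives $(\partial D^k-\dot D^k)X^k=0$, so $\partial D^k=\dot D^k$. ∎

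Fix a class and omit its index. Define

$$
\begin{aligned}
\mathcal N&=\ker\Omega,&\mathcal Q&=\operatorname{span}\{y\odot z\mid y,z\in\mathcal N\},\\
\bar{\mathcal N}&=\{z\mid z\odot\mathcal N\subseteq\mathcal Q\},&\mathcal U&=\{u\mid u\odot\mathcal Q\subseteq\mathcal Q\}.
\end{aligned}
$$

Then $a,b\in\mathcal N\subseteq\bar{\mathcal N}$, the range of $\Omega$ is $\mathcal N^\perp$, and $u\odot\bar{\mathcal N}\subseteq\bar{\mathcal N}$ for $u\in\mathcal U$.

The space $\mathcal U$ contains $\mathbf 1$ and is closed under $\odot$. By Lagrange interpolation, it consists of the vectors that are constant on the blocks of a partition $\pi$ of $V$.

This partition is the same for all classes. Indeed, a permutation of the classes defines an automorphism of $\mathbb F$ fixing the $c_j$. It preserves the stress space and hence fixes the reduced echelon basis. It therefore fixes $A$ and permutes the spaces $\mathcal U^k$, while fixing every indicator vector.

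**Lemma 3.2.** *The following statements hold.*

(a) $\mathcal Q=a\odot\mathcal N+b\odot\mathcal N$.

(b) *If $y,z\in\bar{\mathcal N}$ and $b\odot y=a\odot z$, then $(y,z)=(u\odot a,u\odot b)$ for some $u\in\mathcal U$.*

*Proof.* (a) Let $e$ be orthogonal to $a\odot\mathcal N+b\odot\mathcal N$. The columns of $\operatorname{Diag}(e)X$ lie in $\mathcal N^\perp$, so we can solve $\Omega\dot X=-\operatorname{Diag}(e)X$. By Lemma 3.1, there is a derivation $\partial_e$ with $\partial_eD=\operatorname{Diag}(e)$ that annihilates $A$ and the data of all other classes. Applying it to $\Omega y=0$ gives

$$
\Omega\,\partial_ey=-e\odot y,\qquad y\in\mathcal N.\tag{7}
$$

Thus $z^\top(e\odot y)=0$ for all $y,z\in\mathcal N$, which means $e\in\mathcal Q^\perp$. This proves one inclusion, and the other is clear.

(b) Define $u$ by $y=u\odot a$. Then $z=u\odot b$, and (a) gives $u\odot\mathcal Q=y\odot\mathcal N+z\odot\mathcal N\subseteq\mathcal Q$. ∎

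The next lemma uses the fact that the matrices $\Omega^k$ differ only on the diagonal.

**Lemma 3.3.** *For every $B\in\pi$ and $k\ne l$, we have $(X^k)^\top[\mathbf 1_B,A]X^l=0$.*

*Proof.* By (3), this matrix equals
$$N_B=\sum_{i\in B}(D^k_{ii}-D^l_{ii})\,x_i^k(x_i^l)^\top.$$
Suppose that exactly $m_1\ge1$ blocks have $N_B\ne0$. Identify $\mathcal U$ with $\mathbb F^m$, where $m=|\pi|$, and give $\mathbb F^m$ its standard bilinear form. For each class, define
$$\iota(f,g)=f\odot a+g\odot b\in\bar{\mathcal N},\qquad (f,g)\in\mathbb F^m\times\mathbb F^m,$$
and put $\mathcal C=\iota^{-1}(\mathcal N)$ and $\mathcal R=\mathcal C^\perp$.

We claim that the map

$$
\mathcal R\times\mathcal R\to\mathbb F^m,\qquad \big((f,g),(f',g')\big)\mapsto f+g'\tag{8}
$$

is injective. Take any $\xi,\xi'\in\mathbb F^{2m}$. The vector $b\odot\iota\xi-a\odot\iota\xi'$ lies in $\mathcal Q$. By Lemma 3.2(a), it equals $b\odot y-a\odot z$ for some $y,z\in\mathcal N$. Lemma 3.2(b), applied to $\iota\xi-y$ and $\iota\xi'-z$, gives $u\in\mathcal U$ with
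$$\xi-(u,0)\in\mathcal C,\qquad \xi'-(0,u)\in\mathcal C.$$
Consequently
$$\langle(f,g),\xi\rangle+\langle(f',g'),\xi'\rangle=\langle f+g',u\rangle.$$
If $f+g'=0$, the left side vanishes for all $\xi,\xi'$. The claim follows.

Since $(\mathbf 1,0)$ and $(0,\mathbf 1)$ belong to $\mathcal C$, the image of (8) is orthogonal to $\mathbf 1$. Let $\mathcal R_0$ consist of the elements of $\mathcal R$ supported on the $m_1$ blocks with $N_B\ne0$. Restricting (8) to $\mathcal R_0\times\mathcal R_0$ yields $2\dim\mathcal R_0\le m_1-1$ for every class.

Let $N$ be the matrix of the bilinear form $(\xi,\eta)\mapsto(\iota^k\xi)^\top(D^k-D^l)\,\iota^l\eta$. It is block diagonal with blocks $N_B$, so $\operatorname{rank}N\ge m_1$. Because $D^k-D^l=\Omega^k-\Omega^l$, the form vanishes on $\mathcal C^k\times\mathcal C^l$. Hence $N\mathcal C^l\subseteq\mathcal R_0^k$, and

$$
\operatorname{rank}N=\dim N\mathcal C^l+\dim(\mathcal R^l\cap\operatorname{range}N^\top)\le\dim\mathcal R^k_0+\dim\mathcal R^l_0\le m_1-1.
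$$

This is a contradiction. ∎

Call $A'\in\mathcal S(G)$ *balanced* if $(a^k)^\top[\mathbf 1_B,A']b^k=0$ for all $B\in\pi$ and all $k$. Thus only the sums of the equations (4) over the blocks are imposed. We now extend Lemma 3.3 from $A$ to every balanced matrix.

**Lemma 3.4.** *If $A'$ is balanced, then $A'=\partial A$ for some derivation $\partial$. Moreover, $(X^k)^\top[\mathbf 1_B,A']X^l=0$ for all $B\in\pi$ and all $k,l$.*

*Proof.* We first show that, for $k\ne l$ and $B\in\pi$,

$$
z^\top[\mathbf 1_B,A]X^l=0\qquad\text{whenever }\Omega^kz\in(\bar{\mathcal N}^k)^\perp.\tag{9}
$$

For $y\in\mathcal N^k$, Lemma 3.1 provides a derivation that sends $X^k$ to $(y,0)$ and annihilates $A$ and $X^l$. Applying it to Lemma 3.3 gives $y^\top[\mathbf 1_B,A]X^l=0$. Applying $\partial_e$ to this identity, with $e\in(\mathcal Q^k)^\perp$, gives the same identity for $\partial_ey$.

By the definition of $\bar{\mathcal N}^k$, the vectors $e\odot y$ span $(\bar{\mathcal N}^k)^\perp$. In view of (7), every $z$ in (9) is a linear combination of vectors $\partial_ey$ and a vector of $\mathcal N^k$. This proves (9).

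Next, fix a class and consider the functional $(y,z)\mapsto y^\top A'b-z^\top A'a$ on $\bar{\mathcal N}\times\bar{\mathcal N}$. Its value at $(u\odot a,u\odot b)$ is $a^\top[u,A']b$, which is zero for $u\in\mathcal U$. By Lemma 3.2(b), it factors through the map $(y,z)\mapsto b\odot y-a\odot z$. It therefore equals $-d^\top(b\odot y-a\odot z)$ for some $d\in\mathbb F^p$.

With $\dot D=\operatorname{Diag}(d)$, both columns of $(A'+\dot D)X$ lie in $\bar{\mathcal N}^\perp\subseteq\mathcal N^\perp$. We can thus solve $\Omega\dot X=-(A'+\dot D)X$.

Doing this for every class and using Lemma 3.1, we obtain a derivation with $\partial A=A'$ and $\partial X^k=\dot X^k$. Apply it to Lemma 3.3. The terms containing $\dot X^k$ and $\dot X^l$ vanish by (9) and skew-symmetry, leaving the assertion for $k\ne l$. For $k=l$, the assertion is the definition of balance. ∎

These additional identities cannot hold at a block that meets few edges.

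**Lemma 3.5.** *If $A_{ij}\ne0$, then $i$ and $j$ lie in the same block of $\pi$.*

*Proof.* Suppose not. Deleting the entries of $A$ inside the blocks leaves a nonzero balanced matrix supported on edges between blocks. Among all such matrices, choose $A'$ with minimal support $F$, and let $F$ meet $m'\ge2$ blocks.

Balance imposes at most $K(m'-1)$ independent equations on the entries in $F$. Minimality therefore gives $|F|\le K(m'-1)+1<Km'$. Hence some block $B$ meets at least one and at most $2K-1$ edges of $F$.

Let $\mathbf x_i\in\mathbb F^{2K}$ be obtained by stacking $x_i^1,\dots,x_i^K$. By Lemma 3.4 and (5), the matrices $\mathbf x_i\mathbf x_j^\top-\mathbf x_j\mathbf x_i^\top$ belonging to these edges are linearly dependent.

In the graph formed by these edges, choose one vertex from each component and identify the chosen vertices. The result is a simple graph with at most $2K$ vertices. Specialize its vertices to distinct standard basis vectors. The matrices above become linearly independent, so they are also independent for indeterminate $\mathbf x_i$. This is a contradiction. ∎

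With these lemmas, we can describe the circuits.

**Proposition 2.** *Let $K\ge2$ and let $G$ be a circuit. Then:*

(i) *the system (4) has rank $K(p-1)$, and $|E|=K(p-1)+1$;*

(ii) *every matrix in $\mathcal S(G)$ equals $\partial A$ for some derivation $\partial$. In particular, the entries $A_{ij}$, $ij\in E$, are algebraically independent over $\mathbb Q$.*

*Proof.* The graph is connected and $A$ is nonzero on every edge. Lemma 3.5 gives $\pi=\{V\}$. Every matrix in $\mathcal S(G)$ is then balanced, so Lemma 3.4 proves the first assertion of (ii). The second follows by differentiating a polynomial relation of least degree.

For (i), a linear relation among the equations (4) is a tuple $(u^k)$ such that
$$\sum_k(a^k)^\top[u^k,A']b^k=0\qquad\text{for all }A'\in\mathcal S(G).$$
Differentiate the equations (4) for $A$ with respect to an entry of $X^k$, and form their combination with the coefficients $u^l_i$. The terms containing the derivative of $A$ cancel. As the entry ranges over $X^k$, the remaining terms give $[u^k,A]X^k=0$.

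Since $[u^k,A]=[u^k,\Omega^k]$, both $u^k\odot a^k$ and $u^k\odot b^k$ lie in $\mathcal N^k$. Lemma 3.2(b) shows that $u^k\in\mathcal U$, so $u^k$ is constant. The rank is thus $Kp-K$. The edge count follows because the stress space is a line. ∎

**Theorem 3.** *For every $K\ge1$, the graph $G$ is independent if and only if $\operatorname{arb}(G)\le K$.*

*Proof.* For $K=1$, the stresses correspond to circulations, so the independent graphs are the forests. Let $K\ge2$. A subgraph with $v$ vertices and more than $K(v-1)$ edges is dependent by the rank bound in Section 2.2. Conversely, a dependent graph contains a circuit, which is such a subgraph by Proposition 2(i). The result follows from Proposition 1. ∎

## 4 Necessity of the condition

A nonzero stress need not be semidefinite, which is the source of the gap found in [10]. In this section, we construct semidefinite stresses on an open set of data for every circuit. Connelly et al. [20] obtained such a result for one globally rigid framework by an irreducibility argument. We follow that strategy, but need one stress that is semidefinite in $K$ frameworks simultaneously.

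### 4.1 Properties of the spanning tree polynomial

Let $G$ be a circuit. It has $K(p-1)+1$ edges, by Proposition 2 if $K\ge2$, and because it is a cycle if $K=1$. Its proper subgraphs obey the count of Proposition 1. A cut vertex would therefore force $|E|\le K(p-1)$, so $G$ is 2-connected and $p\ge3$.

For $A\in\mathcal S(G)$ and a vector $a$ with nonzero entries, put $w_{ij}(A,a)=-A_{ij}a_ia_j$. The unique diagonal $D$ with $(A+D)a=0$ satisfies

$$
\operatorname{Diag}(a)(A+D)\operatorname{Diag}(a)=\Lambda(w(A,a)).\tag{10}
$$

Hence $A+D$ annihilates $a\odot t$ exactly when $\Lambda(w(A,a))t=0$.

By the matrix-tree theorem, the reduced Laplacian has determinant $\kappa(w)=\sum_T\prod_{e\in T}w_e$, where $T$ ranges over the spanning trees. Define $P_A(a)=\kappa(w(A,a))$.

**Lemma 4.1.** *There are real weights $w^0$ and a vector $t^0$ with distinct entries such that $\Lambda(w^0)\succeq0$ has kernel $\operatorname{span}\{\mathbf 1,t^0\}$. For $A^0_{ij}=-w^0_{ij}$, we have $P_{A^0}(\mathbf 1)=0$ and $\nabla P_{A^0}(\mathbf 1)\ne0$.*

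*Proof.* A 2-connected graph can be numbered so that $\{1,p\}$ is an edge and every other vertex has a smaller and a larger neighbor [21]. Use this numbering and put $t^0_i=i$.

Each edge other than $\{1,p\}$ lies on an increasing path from $1$ to $p$. Close one such path for each edge by returning from $p$ to $1$, and add the unit flows around these cycles. The resulting circulation $J$ has $J_{ij}>0$ on every edge $i<j$ other than $\{1,p\}$.

Set $w^0_{ij}=J_{ij}/(j-i)$. Then $\Lambda(w^0)$ annihilates $\mathbf 1$ and $t^0$. It differs by a rank one matrix from the Laplacian of a connected graph with positive weights. Its remaining $p-2$ eigenvalues are therefore positive.

The adjugate of the reduced Laplacian is $\gamma\tau\tau^\top$, where $\gamma>0$ and $\tau_i=t_i^0-t_1^0$. Jacobi's formula gives $\partial\kappa/\partial w_{ij}=\gamma(t_i^0-t_j^0)^2$ at $w^0$. Thus
$$\frac{\partial P_{A^0}}{\partial a_2}(\mathbf 1)=\gamma\sum_{j:\,2j\in E}w^0_{2j}(t_2^0-t_j^0)^2>0.\qquad∎$$

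**Lemma 4.2.** *If the edge entries of a real matrix $A\in\mathcal S(G)$ are algebraically independent over $\mathbb Q$, then $P_A$ is irreducible in the Laurent polynomial ring $\mathbb C[a^{\pm1}]$.*

*Proof.* First, $\kappa$ is irreducible. Since it is homogeneous and multilinear, a factorization would split $E$ into nonempty sets $E_1,E_2$ such that all spanning trees have equally many edges in $E_1$. Some cycle meets both sets, and an exchange along that cycle changes this number.

The substitution $w=w(A,a)$ is an isomorphism from $\mathbb Q[w][a^{\pm1}]$ onto $\mathbb Q[A][a^{\pm1}]$. Hence $P_A$ is irreducible or a unit in $\mathbb Q(A)[a^{\pm1}]$.

The part of $P_A$ of lowest degree in $a_1$ comes from the trees in which vertex $1$ is a leaf. It equals $-a_1\ell P'$, where $\ell=\sum_jA_{1j}a_j$ and $P'\ne0$ is the corresponding polynomial of the connected graph $G-1$. The form $\ell$ has at least two terms, so it is prime in the Laurent ring. In particular, $P_A$ is not a unit. Moreover, $\ell$ does not divide $P'$, because its coefficients are algebraically independent over those of $P'$.

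Over the algebraic closure of $\mathbb Q(A)$, the irreducible factors $P_1,\dots,P_c$ of $P_A$ are Galois conjugate up to units. Their lowest parts in $a_1$ multiply to $\ell P'$, up to a unit. The form $\ell$ divides one of these parts. It is defined over $\mathbb Q(A)$, so it divides all of them. Therefore $\ell^c$ divides $\ell P'$, and $c=1$. ∎

**Lemma 4.3.** *If $K\ge2$, the matrices $\Omega^k$ of Section 3 have rank $p-2$.*

*Proof.* Fix $k$ and a spanning tree $T$. Prescribe $\dot X^k$ and the entries of $\dot A$ outside $T$ arbitrarily. After eliminating $\dot D^k$, equation (6) for class $k$ prescribes the vertex sums of the flow $(\dot A_{ij}\omega^k_{ij})$. The prescribed values add to zero because $(X^k)^\top\Omega^k=0$. They can thus be attained by choosing $\dot A$ on $T$.

By Proposition 2(ii), equation (6) is solvable with this $\dot A$ for every other class. Lemma 3.1 now shows that the entries of $X^k$ and the entries of $A$ on $E\setminus T$ are algebraically independent.

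Write $b^k=a^k\odot t$ and $w=w(A,a^k)$. Then the entries of $t$ and $w_{E\setminus T}$ are algebraically independent too. The equation $\Lambda(w)t=0$ determines $w_T$ as a rational function of them, with denominators $t_i-t_j$. We may therefore specialize to $(t^0,w^0)$, where the rank is $p-2$. By (10), $\operatorname{rank}\Omega^k\ge p-2$. Equality holds because $\Omega^kX^k=0$. ∎

### 4.2 The exact threshold

We can now prove the main result.

**Theorem 4.** *Let $G$ be any graph, let $\mu_1,\mu_2\in(0,\infty]$, and suppose that $n_1=\dots=n_K=3$. Then problem (1) has a solution with probability one if and only if $K\ge\operatorname{arb}(G)$.*

*Proof.* Sufficiency follows from Theorem 3 and Lemma 2.1.

Conversely, suppose that $\operatorname{arb}(G)>K$. A semidefinite stress of a subgraph extends by zeros, so we may assume that $G$ is a circuit. It is enough to find real data with the following properties:

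(i) the system (4) has rank $K(p-1)=|E|-1$;

(ii) there is a stress for which every $A+D^k$ is positive semidefinite of rank $p-2$.

Indeed, the rank in (i) is the largest possible. For nearby data, the stress space is therefore a continuously varying line. Each $A+D^k$ keeps its $p-2$ positive eigenvalues and annihilates the two independent columns of $X^k$. Thus semidefinite stresses exist on an open set, which has positive probability.

If $K=1$, the data $X^1=(\mathbf 1,t^0)$ of Lemma 4.1 have both properties.

Let $K\ge2$. Choose a real $A^*\in\mathcal S(G)$ close to $A^0$ whose edge entries are algebraically independent. By Lemma 4.2,
$$\mathcal H=\{a\in(\mathbb C\setminus\{0\})^p\mid P_{A^*}(a)=0\}$$
is an irreducible variety of dimension $p-1$. At a point where $\Lambda(w(A^*,a))$ has rank $p-2$, let $t$ be a nonconstant vector in its kernel and put $X(a)=(a,a\odot t)$.

Call a tuple $(a^1,\dots,a^K)\in\mathcal H^K$ *good* if all $K$ Laplacians have rank $p-2$ and the data $X(a^1),\dots,X(a^K)$ satisfy (i). A different choice of $t$ only rescales the equations of one class. Locally, $t$ can be read from a column of the adjugate of the reduced Laplacian. The good tuples consequently form a Zariski open subset of $\mathcal H^K$.

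This subset is nonempty. By Proposition 2(ii), the assignment $A\mapsto A^*$ embeds $\mathbb Q(A)$ in $\mathbb C$. It extends to an embedding of the finitely generated field $\mathbb F$. The image of $(a^1,\dots,a^K)$ is good by Proposition 2(i) and Lemma 4.3.

By Lemma 4.1 and the implicit function theorem, $\mathcal H$ contains a real manifold $\mathcal M$ of dimension $p-1$ near $\mathbf 1$, provided that $A^*$ is close enough to $A^0$. On $\mathcal M$, the Laplacian has $p-2$ positive eigenvalues by continuity. Its rank is at most $p-2$ because $P_{A^*}=0$, so it is positive semidefinite.

Since $\mathcal H$ is irreducible of dimension $p-1$, the set $\mathcal M$ is Zariski dense in it. Hence $\mathcal M^K$ is Zariski dense in $\mathcal H^K$ and contains a good tuple. The corresponding real data satisfy (i), and by (10) they satisfy (ii) with the stress $A^*$. ∎

**Remark 1.** Only the zero set of the penalty enters the criterion of Lemma 2.1. Theorem 4 and the theorems below therefore hold also for the consecutive fusion penalty of [4].

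## 5 Other sample sizes and examples

In this section, we apply the preceding results to classes of unequal sizes and to some standard networks.

### 5.1 General graphs

We first show that a class with two observations cannot exclude any stress with probability one.

**Lemma 5.1.** *For every real $A\in\mathcal S(G)$, there is a nonempty open set of vectors $a$ such that $(A+D)a=0$ and $A+D\succeq0$ for some diagonal $D$.*

*Proof.* We may treat each component of the support of $A$ separately. Order its vertices so that each one after the first has an earlier neighbor. By (10), it suffices to find $a$ with nonzero entries for which the reduced Laplacian is positive definite. This is an open condition.

Suppose that $a_1,\dots,a_{v-1}$ give a reduced Laplacian $M\succ0$ on the first $v-1$ vertices. After a small perturbation, $c=-\sum_{j<v}A_{vj}a_j\ne0$. With $a_v=\varepsilon c$, the next reduced Laplacian is
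$$\begin{pmatrix}M+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon c^2\end{pmatrix}.$$
Its Schur complement is positive for small $\varepsilon>0$. Induction finishes the proof. ∎

**Theorem 5.** *Let $G$ have at least one edge.*

(i) *Adding or deleting classes with $n_k=2$ does not change whether (1) has a solution with probability one, as long as one class remains. If every $n_k=2$, existence fails with positive probability.*

(ii) *If $\sum_k\lfloor(n_k-1)/2\rfloor\ge\operatorname{arb}(G)$, then (1) has a solution with probability one.*

*Proof.* (i) A semidefinite stress remains one when classes are deleted. Conversely, condition on data that admit a semidefinite stress $A$. By Lemma 5.1, each added class with $n_k=2$ preserves $A$ as a semidefinite stress with positive probability. Fubini's theorem gives the first assertion. For the second, apply Lemma 5.1 to any fixed $A\ne0$.

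(ii) Split the columns of each $X^k$ into disjoint pairs, discarding at most one column. A stress is also a stress for these pairs regarded as separate classes. By Theorem 3, it is zero for almost all data. ∎

### 5.2 The cMGGMs without the $\ell_1$ term

For the complete graph, we obtain an exact answer for all sample sizes. Define
$$R=\sum_{k=1}^K(n_k-1),\qquad R_3=\sum_{k:\,n_k\ge3}(n_k-1).$$

**Theorem 6.** *For $\mu_1=0$ and any $\mu_2>0$, the probability that the cMGGMs have a solution is*

(i) *one if $p\le R_3$;*

(ii) *strictly between zero and one if $R_3<p\le R$;*

(iii) *zero if $p>R$.*

*Proof.* Take $G$ complete in (1).

(i) Keep only the $q$ classes with $n_k\ge3$. It suffices to exhibit data for which the linear system (3), in the unknowns $A$ and $D^k$, has only the zero solution. The same is then true for almost all data.

By Proposition 1, the complete graph on $2q$ vertices has arboricity $q$. Theorem 3 therefore supplies such data on $2q$ vertices, with two columns per class.

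Now add a vertex $v$, give every class a nonzero row at $v$, and append the column $\mathbf 1_{\{v\}}$ to one class. This column forces row $v$ of $A$ to vanish. The remaining equations are the old system and the equations $D^k_{vv}=0$, so there is still no nonzero solution.

Repeating this step, we reach $R_3$ vertices with $r_k$ columns in class $k$. The first $p$ rows of these data have the required property, since a solution on them would extend by zeros.

(ii) As $R_3<p$, there is a vector $y$ orthogonal to all columns of the classes with $n_k\ge3$ and having at least two nonzero entries. Here we use that the data have no zero rows, and take $y=\mathbf 1$ if there is no such class. The off-diagonal part of $yy^\top$ is a semidefinite stress for these classes. By Theorem 5(i), the probability is less than one.

To see that it is positive, let $Y\in\mathbb R^{p\times R}$ have entries $Y_{ij}=1$ for $j\le i$ and $Y_{ij}=-1$ otherwise. This matrix has rank $p$. Split its columns into $X^1,\dots,X^K$. Every diagonal entry of $S^k$ is $r_k$, so a semidefinite stress would satisfy
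$$0=\sum_k\langle S^k,A+D^k\rangle=\Big\langle YY^\top,\ \sum_k\frac{r_k}{R}(A+D^k)\Big\rangle>0.$$
Thus a solution exists for these data. By Lemma 2.1, it exists on a neighborhood of them.

(iii) Some $y\ne0$ is orthogonal to all $R$ columns. The objective is unbounded below along $\Theta^k=I+syy^\top$. ∎

Part (iii) shows that the bound in Theorem 5(ii) is best possible when every $n_k$ is odd, since the complete graph on $R+1$ vertices has arboricity $R/2+1$.

**Remark 2.** Theorem 6 also bears on the ordinary cMGGMs with small $\mu_1>0$. Suppose that there is no solution at $\mu_1=0$, and let $\Omega^k=A+D^k$ come from a semidefinite stress. Optimality of the solution $\hat\Theta$ in the direction $\Omega$ gives
$$\sum_k\langle(\hat\Theta^k)^{-1},\Omega^k\rangle\le\mu_1\sum_k\sum_{i\ne j}|\Omega^k_{ij}|\le\mu_1(p-1)\sum_k\operatorname{tr}\Omega^k.$$
Hence some $\hat\Theta^k$ has an eigenvalue of at least $1/((p-1)\mu_1)$, however large $\mu_2$ is.

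### 5.3 Examples

Arboricity can be computed in polynomial time by matroid partitioning [22]. Table 1 lists values that follow from Proposition 1.

**Table 1.** The least number of classes of three observations for which (1) has a solution almost surely.

| Graph $G$ | Number of classes |
|---|---|
| Chain or any other tree | $1$ |
| Cycle or two-dimensional grid | $2$ |
| Planar triangulation with $p\ge5$ | $3$ |
| $d$-regular graph, $d\ge1$ | $\lfloor d/2\rfloor+1$ |
| Complete bipartite graph with parts of sizes $m,m'$ | $\lceil mm'/(m+m'-1)\rceil$ |
| Complete graph | $\lceil p/2\rceil$ |

For instance, nine observations in three classes suffice for every planar network, although each class has its own mean and its own $p$ diagonal parameters.

The agreement with a count of equations does not extend to larger classes. With four observations, each class imposes $2p-3$ independent equations on the complete graph. For $K=2$ and $p=7$, there are thus $22$ equations for $21$ edge values. Nevertheless, Theorem 6(iii) shows that a solution never exists.

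## 6 Conclusion

We have determined when fusion alone makes the joint estimation of Gaussian graphical models well posed. With three observations per class, the required number of classes is exactly the arboricity of the graph on which the $\ell_1$ penalty is omitted. When that penalty is omitted everywhere, we have an exact criterion for all sample sizes. These results concern the existence of the estimator and do not address its statistical accuracy.

Two questions remain open. For larger classes on a general graph, Theorem 5 gives only a sufficient condition. It is also natural to refit a model in which each edge has its own clustering of the classes. The stress matrices then differ off the diagonal, so Lemma 3.3 would need a replacement.
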